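# The Cauchy Threshold for Efficient Error Correction under an $l_p$ Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $0<p<1$, and suppose that $l_p$-minimization recovers every $f$ from $y=Af+e$ whenever at most a fraction $\rho$ of the $m$ entries of $e$ are nonzero. We ask for which $\rho$ this nonconvex guarantee forces the code to have an efficient decoder, when the decoder may be tailored to $A$ in advance. The threshold $\rho_1(p)$ is the probability of the tail that carries half of the $p$th absolute moment of a Cauchy variable. If $\rho>\rho_1(p)$, every such matrix has a set of rows on which $l_1$-minimization corrects $cm$ errors, where $c=c(p,\rho)>0$. If $\rho<\rho_1(p)$, there are constant-rate codes with the guarantee on which no weighted $l_1$ decoder corrects $m^{1-c}$ errors. Unless $\mathrm{UP}\subseteq\mathrm{P/poly}$, there are also such codes on which no polynomial-size circuit does.

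## I. Introduction

A message $f\in\mathbf R^n$ is encoded by an $m\times n$ matrix $A$ and received as $y=Af+e$, where the error $e$ is sparse and otherwise arbitrary. The $l_p$ decoder solves
$$\min_{x\in\mathbf R^n}\|y-Ax\|_p^p. \tag{1}$$
We say that $A$ has the *$(p,\rho)$ guarantee* if $f$ is the unique solution of (1) for every $f$ and every $e$ with at most $\rho m$ nonzero entries.

For $p=1$, problem (1) is a linear program [2], and Gaussian matrices of small constant rate have the guarantee for all $\rho<0.239\ldots$ [3]. Wang, Xu and Tang [1] found the Gaussian threshold $\rho^*(p)$ for every $p\le1$ and showed that it rises to $1/2$ as $p\to0$. For $p<1$, however, the guarantee no longer comes with an algorithm. Does it imply that the code can be decoded efficiently by some method, even from a much smaller fraction of errors?

Solving $l_p$-minimization problems is NP-hard [5], but that result assumes no recovery guarantee. Hardness is also known for ill-conditioned sparse regression [6], [7], and for approximating the sparsest or the most concentrated vector in a real subspace [8], [9]. In discrete settings, it is known for lattice decoding below half the minimum distance [10], and for maximum likelihood decoding of binary codes with preprocessing [11]. These results do not say how the size of an $l_p$ guarantee affects decodability.

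We show that the answer changes at a sharp threshold. It is the number $\rho_1(p)$ defined by
$$\int_0^{\rho_1(p)}\cot^p\!\Big(\frac{\pi u}{2}\Big)\,du=\frac1{2\cos(\pi p/2)}. \tag{2}$$
This is the formula of [1] with the Gaussian law replaced by the Cauchy law, although we make no distributional assumption on $A$. It satisfies $0<\rho_1(p)<\rho^*(p)$. For example, $\rho_1(1/2)\approx0.198$ and $\rho^*(1/2)\approx0.34$.

Above the threshold, every matrix with the guarantee can be decoded from a constant fraction of errors by linear programming, once a few of its rows are deleted (Theorem 2). The rows depend only on $A$, and we do not claim that they can be found efficiently. Below the threshold, there are constant-rate matrices with the guarantee for which no weighting of the rows lets $l_1$-minimization correct $m^{1-c}$ errors (Theorem 3). Both theorems are unconditional, and they give the exact threshold for passing from $l_p$ to $l_q$ for all $p<q\le1$.

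Our main result extends the lower bound to all decoders. Below the threshold, inverting any injective circuit reduces to correcting $m^{1-c}$ errors in one fixed constant-rate code with the guarantee (Theorem 4). Thus, if $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, then $\rho_1(p)$ is the threshold for the existence of polynomial-size decoders. This assumption holds, for instance, if factoring has no polynomial-size circuits. We do not treat the boundary case $\rho=\rho_1(p)$.

The positive result follows the factorization method of Nikishin, Maurey and Rosenthal [12]–[14]. The new step is to obtain its hypothesis from the value of $\rho$. The negative results use embeddings by stable variables, as in [15]. The last one also uses the lossless expanders of Kalev and Ta-Shma [16] and tools from probabilistically checkable proofs [17]–[19].

## II. Recovery Above the Threshold

We start from the standard characterization of the guarantee.

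**Theorem 1** ([4]; see [1]). *For $0<p\le1$, a matrix $A$ has the $(p,\rho)$ guarantee if and only if*
$$\sum_{i\in T}|v_i|^p<\sum_{i\notin T}|v_i|^p \tag{3}$$
*for every $v=Az$ with $z\ne0$ and every $T$ with $|T|\le\rho m$.*

For $0<\alpha\le2$, let $X_\alpha$ have characteristic function $\exp(-|u|^\alpha)$. We use the following facts [20].

- The density of $X_\alpha$ is positive everywhere.
- A combination of independent copies with coefficient vector $x$ has the law of $\|x\|_\alpha X_\alpha$.
- For $\alpha<2$, $\Pr[|X_\alpha|>t]$ is of order $t^{-\alpha}$ as $t\to\infty$.
- For $\alpha<\beta$, $X_\alpha$ has the law of $\Xi X_\beta$, where $\Xi>0$ is nonconstant and independent of $X_\beta$.

For $p<\alpha$, define $t_\alpha$ and $\rho_\alpha(p)$ by
$$E\big[|X_\alpha|^p;|X_\alpha|>t_\alpha\big]=\tfrac12E|X_\alpha|^p,\qquad \rho_\alpha(p)=\Pr[|X_\alpha|>t_\alpha].$$
Then $\rho_2=\rho^*$, and $\rho_1$ is given by (2).

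**Proposition 1.** *The function $\alpha\mapsto\rho_\alpha(p)$ is continuous and strictly increasing on $(p,2]$.*

*Proof.* The law of $X_\alpha$ is weakly continuous in $\alpha$. Its absolute moment of order $p'\in(p,\alpha)$ is a fixed multiple of $\int_0^\infty(1-\exp(-u^\alpha))u^{-1-p'}du$, so it is locally bounded. Hence $E[|X_\alpha|^p;|X_\alpha|>t]$ and $\Pr[|X_\alpha|>t]$ are continuous in $(\alpha,t)$. The former is strictly decreasing in $t$, which gives continuity of $\rho_\alpha(p)$.

Let $w=|X_\alpha|^p$. Splitting at $w=t_\alpha^p$ shows that
$$\rho_\alpha(p)=\max_{\lambda>0}\frac{E\min(w,\lambda)-Ew/2}{\lambda}.$$
This expression is invariant under scaling of $w$. Write $w=\Xi^p|X_\beta|^p$. The function $u\mapsto E\min(u|X_\beta|^p,\lambda)$ is strictly concave, so replacing $\Xi^p$ by its mean strictly increases the maximum. ∎

In this section we use the normalized quasi-norms $|v|_r=(\frac1m\sum_i|v_i|^r)^{1/r}$.

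**Lemma 1.** *Let $p<\alpha<2$ and $\rho>\rho_\alpha(p)$. There is $C=C(p,\alpha,\rho)$ with the following property. If $A$ has the $(p,\rho)$ guarantee, $v^1,v^2,\ldots$ are finitely many codewords, and $\sigma_i=(\sum_j|v_i^j|^\alpha)^{1/\alpha}$, then*
$$|\sigma|_p\le C\Big(\sum_j|v^j|_p^\alpha\Big)^{1/\alpha}.$$

*Proof.* Normalize so that $\sum_j|v^j|_p^\alpha=1$. Write $X=X_\alpha$ and $\mu=E|X|^p$. Choose $0<t''<t'<t_\alpha$ with $\Pr[|X|>t'']<\rho$. Then
$$E[|X|^p;|X|>t']=(\tfrac12+2\kappa)\mu$$
for some $\kappa>0$. Let $\chi:\mathbf R\to[0,1]$ be an even Lipschitz function that equals $0$ on $[0,t'']$ and $1$ on $[t',\infty)$.

For a large constant $\Lambda$, put $J=\{i:\sigma_i\ge\Lambda\}$. Let $u_i^j=v_i^j/\sigma_i$ on $J$ and $u_i^j=0$ elsewhere. With independent copies $Y_j$ of $X$, set
$$v=\sum_jY_jv^j,\qquad F=\frac1m\sum_i\chi\Big(\sum_jY_ju_i^j\Big).$$
For $i\in J$, the ratio $v_i/\sigma_i$ has the law of $X$. Therefore $EF\le\Pr[|X|>t'']<\rho$.

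We next show that $F$ concentrates. Resampling $Y_j$ changes $F$ by at most $\frac1m\sum_i\min(1,|Yu_i^j|)$, where $Y$ is distributed as a constant multiple of $X$. For $a,b\ge0$, the tail bound gives
$$E[\min(1,a|Y|)\min(1,b|Y|)]\le E\min(1,abY^2)\le C'(ab)^{\alpha/2}.$$
By the Efron–Stein inequality, $\operatorname{Var}F\le C'\sum_j|u^j|_{\alpha/2}^\alpha$. We also have
$$\sum_j|u^j|_\alpha^\alpha\le1,\qquad\sum_j|u^j|_p^\alpha\le\Lambda^{-\alpha}.$$
There is $\vartheta\in(0,1]$ such that $|u|_{\alpha/2}\le|u|_p^\vartheta|u|_\alpha^{1-\vartheta}$ for all $u$, with $\vartheta=1$ if $\alpha/2\le p$. Hölder's inequality now yields $\operatorname{Var}F\le C'\Lambda^{-\alpha\vartheta}$.

Fix $\Lambda$ so large that $E[|v_i/\sigma_i|^p;F>\rho]\le\kappa\mu$ for all $i\in J$. This is possible by Chebyshev's inequality and the integrability of $|X|^p$, and $\Lambda$ depends only on $p,\alpha,\rho$.

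When $F\le\rho$, the set $T=\{i\in J:|v_i|>t'\sigma_i\}$ has at most $\rho m$ elements. By (3), it then carries at most half of $\sum_i|v_i|^p$. Taking expectations, we obtain
$$(\tfrac12+\kappa)\sum_{i\in J}\sigma_i^p\le\tfrac12\sum_i\sigma_i^p.$$
The indices outside $J$ contribute at most $m\Lambda^p$ to $\sum_i\sigma_i^p$. Hence $\kappa|\sigma|_p^p\le(\frac12+\kappa)\Lambda^p$. ∎

Nikishin's exhaustion argument [12] turns this inequality into a decoder.

**Theorem 2.** *Let $0<p<q\le1$, $\rho>\rho_q(p)$ and $0<\delta\le\rho$. There is $c=c(p,q,\rho,\delta)>0$ such that every matrix $A$ with the $(p,\rho)$ guarantee has a set $S$ of at least $(1-\delta)m$ rows with the following property. Whenever $y=Af+e$ and $\|e\|_0\le cm$, the unique minimizer of $\sum_{i\in S}|(y-Ax)_i|^q$ is $f$.*

*Proof.* Choose $\alpha\in(q,2)$ with $\rho>\rho_\alpha(p)$. Let $\Lambda=C\delta^{-1/p}$, with $C$ from Lemma 1. Call a nonempty set $D$ of rows *bad* if some codeword $v$ has $|v|_p^\alpha\le|D|/m$ and $|v_i|>\Lambda$ throughout $D$.

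Take a maximal family of disjoint bad sets, and let $S$ be the complement of their union. The corresponding codewords satisfy $\sum_j|v^j|_p^\alpha\le1$, and $\sigma_i>\Lambda$ outside $S$. By Lemma 1, $|S^c|\le\delta m$.

Let $v$ be a codeword with $|v|_p=1$, and let $D=\{i\in S:|v_i|>\lambda\}$. If $|D|/m>(\Lambda/\lambda)^\alpha$, then the codeword $(|D|/m)^{1/\alpha}v$ shows that $D$ is bad, contrary to maximality. Thus $|D|/m\le(\Lambda/\lambda)^\alpha$ for every $\lambda>0$. It follows that for $T\subseteq S$ with $|T|\le cm$,
$$\frac1m\sum_{i\in T}|v_i|^q\le\Lambda^q\int_0^cu^{-q/\alpha}du.$$
On the other hand, (3) applied to $S^c$ gives
$$\frac1m\sum_{i\in S}|v_i|^q\ge\Big(\frac1m\sum_{i\in S}|v_i|^p\Big)^{q/p}\ge2^{-q/p}.$$
For small $c$, the first bound is less than half of the second. Theorem 1, applied with exponent $q$ to the rows in $S$, completes the proof. ∎

For $q=1$, this decoder is a linear program. The only information it needs in advance is the set $S$.

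## III. Recovery Below the Threshold With Weighted Decoders

We now construct codes with the guarantee for $\rho$ up to $\rho_\alpha(p)$. The next lemma allows a sparse encoding matrix, which will be needed in Section IV. Gaussian columns are appended to make the rate constant.

**Lemma 2.** *Let $p<\alpha<1$ and $\rho<\rho_\alpha(p)$. There are $\gamma\in(0,1)$ and an integer $C\ge3$ such that the following holds for large $N$ and $m=N^C$. Let $V\subseteq\mathbf R^N$ be a subspace and let $0<\theta\le1$. Assume that either $\theta=1$ or*
$$\max_j|x_j|^\alpha\le\gamma\theta\|x\|_\alpha^\alpha\quad\text{for all }x\in V. \tag{4}$$
*Let $G$ be $m\times N$ with independent entries, each distributed as $X_\alpha$ with probability $\theta$ and equal to zero otherwise. Let $G'$ be an independent $m\times\lfloor\gamma m\rfloor$ standard Gaussian matrix.*

*Then, with probability at least $3/4$, the vector $v=Gx+G'z$ satisfies (3) for all $(x,z)\ne0$ with $x\in V$ and all $|T|\le\rho m$. This remains true if every matrix entry is changed by at most $m^{-2}$.*

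*Proof.* Put $\lambda=t_\alpha^p$ and $\psi(w)=\min(w,\lambda)-w/2-\rho\lambda$. For $w_i\ge0$ and $|T|\le\rho m$,
$$\tfrac12\sum_iw_i-\sum_{i\in T}w_i\ge\sum_i\psi(w_i).$$
So it suffices to prove that $\sum_i\psi(|v_i|^p)>0$. The function $\psi$ is concave, and
$$|\psi(|u|^p)-\psi(|u'|^p)|\le|u-u'|^p. \tag{5}$$
Moreover, $E\psi(|X_\alpha|^p)=(\rho_\alpha(p)-\rho)\lambda$. Denote this positive number by $4\epsilon$.

We first bound the expectation for one row. Write $X_\alpha=\Xi g$ with $g$ standard Gaussian, and set
$$a=\theta^{1/\alpha}\|x\|_\alpha,\qquad U_0=\Xi^p,\qquad U=(a^2\Xi^2+\|z\|_2^2)^{p/2}.$$
Scale $(x,z)$ so that $EU=EU_0$. Then $\|x\|_\infty\le a\le1$ and $\|z\|_2\le C_1$ for a constant $C_1$.

As $\Xi$ increases, $U$ is nondecreasing and $U/U_0$ is nonincreasing. Hence $U_0-U$ has mean zero, is nonpositive up to some value of $\Xi$, and is nonnegative beyond it. For the concave function $\varphi(u)=E\psi(u|g|^p)$, this gives
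$$E\varphi(U_0)-E\varphi(U)\le E[\varphi'(U)(U_0-U)]\le0.$$
In other words, $E\psi\big(\big|aX_\alpha+\|z\|_2g'\big|^p\big)\ge4\epsilon$, where $g'$ is an independent standard Gaussian.

The entry $(Gx)_i$ has the law of $\Sigma^{1/\alpha}X_\alpha$, where $\Sigma$ is the sum of $|x_j|^\alpha$ over a random set of density $\theta$. We have $E\Sigma=a^\alpha$ and $\operatorname{Var}\Sigma\le\gamma a^{2\alpha}$. Since $|w^{1/\alpha}-1|^p=O(|w-1|^p+|w-1|^{p/\alpha})$, it follows that $E|\Sigma^{1/\alpha}-a|^p=O(\gamma^{p/2})$. By (5), $E\psi(|v_i|^p)\ge3\epsilon$ when $\gamma$ is small.

It remains to show that $\frac1m\sum_i\psi(|v_i|^p)$ is within $\epsilon$ of its mean, uniformly over $\|x\|_\infty\le1$ and $\|z\|_2\le C_1$. Choose $C_2$ with $E[|X_\alpha|^p;|X_\alpha|>N^{C_2}]\le N^{-2}$, and replace the entries of $G$ of magnitude above $N^{C_2}$ by zero. By (5) and Markov's inequality, this changes all averages and their means by $o(1)$, with probability $1-o(1)$.

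Next, replace $x$ by a point of a grid of mesh $N^{-C_2-2}$, and $z$ by a point of a net of small constant mesh. With probability $1-o(1)$ we have $\|G'\|\le3\sqrt m$, and then these replacements change the average and its mean by at most $\epsilon/8$ each. The grid has $\exp(O(N\log N))$ points, and the net has $\exp(O(\gamma m))$.

At these points, split each summand into $\psi(|(Gx)_i|^p)$ and a remainder. The first term is bounded by $N^{C_2+2}$ and does not depend on $z$. For large $C$, Hoeffding's inequality controls its average to within $\epsilon/8$ on the whole grid. The remainder is bounded by $|(G'z)_i|^p$, so it is subgaussian with a constant parameter. Its average deviates by $\epsilon/8$ with probability $\exp(-\Omega(m))$, which allows a union bound when $\gamma$ is small.

The average is therefore at least $2\epsilon$ for all normalized $(x,z)$ with $x\in V$. By (5), perturbing the entries by $m^{-2}$ changes it by $o(1)$. ∎

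**Theorem 3.** *Let $0<p<q\le1$ and $\rho<\rho_q(p)$. There are $c>0$ and arbitrarily large matrices $A$, with $n\ge cm$ and the $(p,\rho)$ guarantee, for which the following holds. For every choice of weights $w_i\ge0$, minimizing $\sum_iw_i|(y-Ax)_i|^q$ fails to correct some error with $\|e\|_0\le m^{1-c}$.*

*Proof.* Choose $\alpha\in(p,q)$ with $\rho<\rho_\alpha(p)$, and $\beta>0$ with $1+q\beta<q/\alpha$. Take $A=[G\ \ G']$ from Lemma 2, with $\theta=1$ and $V=\mathbf R^N$. Let $T_j=\{i:|G_{ij}|>N^\beta\}$.

With probability $1-o(1)$, every $T_j$ has $O(mN^{-\alpha\beta})$ elements. A given row of $G$ contains an entry with $|G_{ij}|^q>N^{1+q\beta}$, except with probability $\exp(-N^{\Omega(1)})$, so we may assume that all rows do. In each row, the entries of magnitude above $N^\beta$ then carry at least half of $\sum_j|G_{ij}|^q$.

Summing over the rows with any weights, we find a column $j$ with
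$$\sum_{i\in T_j}w_i|G_{ij}|^q\ge\sum_{i\notin T_j}w_i|G_{ij}|^q.$$
Let $f=0$, and let $e$ be this column restricted to $T_j$. Then the $j$th unit vector fits $y$ at least as well as $f$ does. ∎

Thus the threshold in Theorem 2 is sharp for every $q$. A guarantee for one exponent always passes to smaller exponents (see [1]), and Theorems 2 and 3 determine when a constant fraction of errors survives the passage to a larger one.

## IV. Recovery Below the Threshold With Arbitrary Decoders

Consider a Boolean circuit with an accept bit and an output string. We call it *injective* if distinct accepted inputs have distinct outputs. We shall encode each accepted input as a $k$-sparse solution of a linear system whose matrix depends only on the circuit. The kernel of that matrix will be spread over far more than $k$ coordinates, so that Lemma 2 applies.

A vector in this system is a collection of signed measures on local views of a computation. We show that if these measures have few atoms, they come from a single signed measure on complete computations. The essential feature is that the number of measures does not grow with the number of atoms allowed.

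All measures below are signed and finitely supported. We write $\|\nu\|=\sum_a|\nu(a)|$, and the *mass* of a set of atoms is its contribution to this sum. The image of $\nu$ under a map $\pi$ is $\pi\nu$. The *defect* $\operatorname{def}(\nu,\pi)$ is the least mass whose deletion makes $\pi$ injective on the remaining atoms. Note that
$$\|\pi\nu\|\ge\|\nu\|-2\operatorname{def}(\nu,\pi). \tag{6}$$

Let $Q>2$ be a prime, and let $b,d,\Delta,M$ be positive integers with
$$b\le Q^{1/8},\qquad\Delta\le Q^{1/4},\qquad2MQ\le Q^{b/8},\qquad\eta:=(d+1)Q^{-1/2}\le1. \tag{7}$$
Let $U$ be a finite-dimensional vector space over $\mathbf F_Q$, and put $\sigma_\tau=(t-\tau)^b$ for $\tau\in\mathbf F_Q$. Part (i) of the next lemma is a weighted form of the theorem of [16], and the proof follows their method.

**Lemma 3.** *Let $\nu$ have at most $2M$ atoms.*

*(i) If the atoms lie in $U[t]$ and have degree at most $\Delta$, then for some $\tau$, reduction modulo $\sigma_\tau$ has defect at most $Q^{-1/2}\|\nu\|$.*

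*(ii) If the atoms lie in $U[t,Z]$ and have degree at most $\Delta$ in $t$ and $d$ in $Z$, then for some $\tau$, the substitution $Z=\sigma_\tau$ has defect at most $\eta\|\nu\|$.*

*Proof.* Identify $U$ with an extension field of $\mathbf F_Q$. Let $\mathcal X\subset U[t]$ be a nonempty set of at most $2M$ polynomials of degree at most $\Delta$. For $h=\lfloor Q^{1/4}\rfloor$, we have
$$\binom{h+b}{b}\ge Q^{b/8}>2M(h\Delta+1).$$
Hence some nonzero $F(Y_0,\ldots,Y_{b-1})$ of degree at most $h$ satisfies $F(u,u',\ldots,u^{(b-1)})=0$ for all $u\in\mathcal X$. Take $F$ of least degree, and let $Y_i$ be the last variable occurring in it. Since $h<Q$, the derivative $\partial F/\partial Y_i$ is nonzero. By minimality, $D=(\partial F/\partial Y_i)(u,u',\ldots)$ is nonzero for some $u\in\mathcal X$. Its degree is at most $\sqrt Q$.

Suppose that $D(\tau)\ne0$ and that another $v\in\mathcal X$ is congruent to $u$ modulo $\sigma_\tau$. Then $v-u$ vanishes at $\tau$ to an exact order $j$ with $b\le j<Q$. In the Taylor expansion of $F(v,v',\ldots)-F(u,u',\ldots)$, the term $D\cdot(v-u)^{(i)}$ vanishes to exact order $j-i\ge1$, and all other terms vanish to higher order. This is impossible, since the difference is zero.

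Remove $u$ and repeat. We obtain sets $\mathcal X_\tau\subseteq\mathcal X$ on which reduction modulo $\sigma_\tau$ is injective, and each element is missing from at most $\sqrt Q$ of them. Averaging over $\tau$ proves (i).

For (ii), write the atoms as $\sum_{j\le d}u_jZ^j$ and apply this construction to each coefficient. For some $\tau$, all $d+1$ coefficients are retained outside mass $\eta\|\nu\|$. Suppose that two retained atoms have the same image, and let $j$ be the first index at which they differ. Their $j$th coefficients are then congruent modulo $\sigma_\tau$, a contradiction. ∎

We now define a *system of views*. It has parameters as in (7), a dimension $r$, and a finite set $\mathcal E$ of *symbols*. The symbols are polynomials in $\mathbf F_Q[t]$ and include every $\sigma_\tau$. We also permit a special symbol $\partial$, where substituting $\partial$ for $Z$ means taking the coefficient of $Z$.

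- A *site* is an element of $\mathcal E^r$, and a *table* assigns an element of $U[t]$ to each site. The system has a list of *constraints*, each involving the values at no more than three sites.
- A *point window* is a tuple of one to four sites. A *legal view* of it is a tuple of values that agrees on repeated sites and satisfies all constraints among these sites.
- A *line window* is obtained from four sites by replacing the same coordinate in each with an indeterminate $Z$. Its legal views are the 4-tuples in $U[t,Z]$ of degree at most $\Delta$ in $t$ and $d$ in $Z$.
- A *restriction* $\pi:W\to W'$ is one of two operations on a window and its views. From a line window, we substitute a symbol for $Z$ in each entry, possibly a different symbol in each. From a point window, we select a tuple of entries, with repetitions allowed.

A polynomial in $U[t][Z_1,\ldots,Z_r]$ has a view in every window by substitution, and these views are compatible with all restrictions.

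A *consistent family* assigns to each window $W$ a measure $\nu_W$ on its legal views, with at most $M$ atoms and norm at most 1, such that $\|\pi\nu_W-\nu_{W'}\|\le\eta$ for every restriction. Put $\omega(\epsilon)=\epsilon(1+\ln(2M/\epsilon))$.

The next lemma finds a site whose value nearly determines all the others. It plays the role that flat extension plays in moment problems [21], with entropy in place of rank.

**Lemma 4.** *For every consistent family there are a site $z^*$, with measure $\nu^*=\nu_{z^*}$, and a table $\Theta_a$ for each atom $a$ of $\nu^*$, such that the following hold with $\epsilon=O(r\,\omega(\eta))$.*

*(i) For each constraint, the atoms whose tables violate it have mass at most $\epsilon$.*

*(ii) For each site $z$, the image of $\nu^*$ under $a\mapsto\Theta_a(z)$ is within $\epsilon$ of $\nu_z$.*

*(iii) For each window, $\|\nu_W\|\le\omega(\|\nu^*\|)+\epsilon$.*

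*Proof.* Let $\phi(u)=u(1-\ln u)$ on $[0,1]$, and let $\mathcal H(\nu)=\sum_a\phi(|\nu(a)|)$. The function $\phi$ is increasing, concave and subadditive. For measures of norm at most 1 with at most $M$ atoms, Jensen's inequality gives
$$\|\nu\|\le\mathcal H(\nu)\le\omega(\|\nu\|),\qquad|\mathcal H(\nu)-\mathcal H(\nu')|\le\omega(\eta)\ \text{ if }\|\nu-\nu'\|\le\eta. \tag{8}$$
We also have
$$\mathcal H(\nu)-\mathcal H(\pi\nu)\ge(\ln2)\operatorname{def}(\nu,\pi). \tag{9}$$
Indeed, a fiber of $\pi$ with masses $u_i$ and total mass $u$ contributes at least $\sum_iu_i\ln(u/u_i)$, and every mass except a largest one is at most $u/2$.

By (8) and (9), passing from the target of a restriction to its source lowers $\mathcal H$ by at most $\omega(\eta)$. By Lemma 3(ii) and (8), every line window has a restriction, using the same $\sigma_\tau$ in all four entries, that lowers $\mathcal H$ by at most $3\omega(\eta)$.

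Start at a window that maximizes $\mathcal H$, and use one such move to reach a window of four sites. For $j=1,\ldots,r$, pass to the line window in coordinate $j$ and then substitute a common $\sigma_\tau$. At the end, all four sites equal one site $z^*$, and this window is a restriction of the window $(z^*)$. Therefore
$$\mathcal H(\nu^*)\ge\max_W\mathcal H(\nu_W)-(4r+4)\omega(\eta).$$
Together with (8), this proves (iii).

Now let $W=(z^*,z^1,\ldots,z^i)$ with $i\le3$. By (8) and (9), projection to the first entry has defect $O(r\omega(\eta))$. Hence there is a function $g_W$ such that $\nu_W$ is within $O(r\omega(\eta))$ of the image of $\nu^*$ under $a\mapsto(a,g_W(a))$. Define $\Theta_a(z)=g_{(z^*,z)}(a)$. Restricting $(z^*,z)$ to $z$ gives (ii).

The images of $\nu^*$ on the graphs of two functions differ in norm by twice the mass on which the functions differ. Restricting $W$ to each $(z^*,z^j)$ therefore shows that $g_W(a)=(\Theta_a(z^1),\ldots,\Theta_a(z^i))$ outside mass $O(r\omega(\eta))$. Since $\nu_W$ is supported on legal views, (i) follows. ∎

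We next arithmetize the circuit, following [18]. Fix an injective NAND circuit with $s$ wires, where $s$ is large. We may assume that its outputs and accept bit are distinct gate wires. Put
$$L=\lceil\log_2s\rceil,\quad r_0=\lceil L/\log_2L\rceil+1,\quad r=3r_0,\quad d=2Lr,\quad M=s^{K'},$$
where $K'$ is any fixed positive integer. Let $Q$ be a prime between $L^{C_0}$ and $2L^{C_0}$, for an absolute constant $C_0$ chosen later. Let $b$ be least with $Q^{b/8}\ge2MQ$, and let $\Delta=db$. For large $s$ we have $r,b\le L$ and $d,\ln M\le L^2$. Thus (7) holds if $C_0$ is large.

Let $H=\{0,\ldots,L-1\}\subset\mathbf F_Q$. Index the wires by points of $H^{r_0}$, so that the wires with first coordinate $0$ are exactly the outputs. Accepting computations, with unused indices set to zero, are the solutions $w$ of a system
$$g_1(i,j,l)\,w_iw_j+g_2(i,j,l)\,w_l+g_3(i,j,l)=0,\qquad(i,j,l)\in H^r.$$
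Here a gate contributes $w_iw_j+w_l-1=0$. The triples $(i,i,i)$ impose $w_i^2=w_i$ on inputs, $w_i=0$ on unused indices, and $w_i=1$ on the accept wire. All other equations are trivial.

Extend $g_1,g_2,g_3$ and $w$ to polynomials of degree less than $L$ in each variable. Regard the extension $P_0$ of $w$ as a polynomial in $Z_1,\ldots,Z_r$ that uses only the first $r_0$ variables. Let $\varrho$ shift the three groups of variables cyclically. Successive division gives
$$g_1(Z)P_0(Z)P_0(\varrho Z)+g_2(Z)P_0(\varrho^2Z)+g_3(Z)=\sum_{i=1}^rP_i(Z)\prod_{h\in H}(Z_i-h), \tag{10}$$
where $P_i$ has degree less than $L$ in $Z_1,\ldots,Z_{i-1}$ and less than $2L$ in the other variables. Comparing degrees in $Z_1,Z_2,\ldots$ in turn shows that these $P_i$ are unique.

Call $P=(P_0,\ldots,P_r)$ a *certificate* if it satisfies (10) and all the individual degree bounds just stated. Certificates correspond bijectively to accepted inputs, and have total degree at most $d$.

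The *outer system* has $U=\mathbf F_Q^{r+1}$. Its symbols are the $\sigma_\tau$ and all polynomials of degree at most one. Let $\iota_j$ denote the $j$th unit vector. The constraints on a table $\Theta$, for all sites $z$, all $h\in\mathbf F_Q$ and all $\xi\in\mathbf F_Q^r$, are as follows.

1. $\deg\Theta(z)\le d\max_j\deg z_j$, where all constants have degree zero.
2. The value of $\Theta(z)$ at $t=h$ is $\Theta(z(h))$.
3. Each component of $\Theta(\xi+t\iota_j)$ obeys that component's degree bound in $Z_j$.
4. The values at $\xi,\varrho\xi,\varrho^2\xi$ satisfy (10).

All views of a certificate are legal.

Call a quantity *small* if it is at most $L^{O(1)}Q^{-1/2}$ for large $s$, with an exponent independent of $C_0$ and $K'$. The function $\omega$ sends small quantities to small quantities.

**Lemma 5.** *Let $(\nu_W)$ be a consistent family for the outer system. Suppose that for every site $z$ with $z_1=0$, the image of $\nu_z$ on component $0$ has norm at most $\eta$. Then every $\|\nu_W\|$ is small.*

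*Proof.* We use the low-degree test of [19]. Suppose that the values of $g:\mathbf F_Q^r\to\mathbf F_Q$ at $\xi+h\zeta$, $h=0,\ldots,d+1$, fit a polynomial in $h$ of degree at most $d$ for all but a fraction $\delta<1/(2(d+2)^2)$ of the pairs $(\xi,\zeta)$. For a prime $Q>2d+2$, the test states that $g$ differs from a polynomial of total degree at most $d$ on at most a fraction $2\delta$ of the points.

Apply Lemma 4. For uniform $\xi,\zeta$, check the following $L^{O(1)}$ constraints:

- constraint 1, and constraint 2 for $h=0,\ldots,d+1$, at $\xi+t\zeta$ and at every $\xi+t\iota_j$;
- constraints 3 and 4 at $\xi$.

Let $\delta_a$ be the probability that $\Theta_a$ fails a check. By Lemma 4(i), $\sum_a|\nu^*(a)|\delta_a$ is small. Discard the atoms with $\delta_a>L^{-10}$, whose mass is small.

For each remaining atom, the test gives a polynomial map $P^a$ of degree at most $d$ that differs from $\Theta_a$ on a fraction $O(r\delta_a)$ of the constant sites. By a union bound, for at least half of all $\xi$, the map $P^a$ satisfies (10) at $\xi$ and obeys the degree bounds on all the lines $\xi+t\iota_j$. Since $Q>6d$, the Schwartz–Zippel lemma shows that $P^a$ is a certificate.

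Now fix any constant site $\xi$, and let $\zeta$ be uniform. If $\Theta_a(\xi)\ne P^a(\xi)$, then either a check at $\xi+t\zeta$ fails, or $\Theta_a$ and $P^a$ differ at one of the uniform points $\xi+h\zeta$, $1\le h\le d+1$. Averaging over $\zeta$ shows that such atoms have small mass. For an arbitrary site $z$, apply constraints 1 and 2 at $\Delta+1$ values of $t$. We find that $\Theta_a(z)=P^a(z)$ outside small mass.

Let $\hat\nu$ be the image of the remaining part of $\nu^*$ under $a\mapsto P^a$. By Lemma 4(ii), every $\nu_z$ is at small distance from the image of $\hat\nu$ under $P\mapsto P(z)$.

The circuit is injective, so $P\mapsto P_0(0,Z_2,\ldots,Z_r)$ is injective on certificates. Apply Lemma 3(ii) to $Z_2,\ldots,Z_r$ in turn, absorbing the remaining variables into $U$. By (6), we obtain a site $z$ with $z_1=0$ such that the image of $\hat\nu$ under $P\mapsto P_0(z)$ has norm at least $\|\hat\nu\|-2r\eta$. By the hypothesis, $\|\hat\nu\|$ is small. Hence every $\|\nu_z\|$ is small, including $\|\nu^*\|$, and Lemma 4(iii) completes the proof. ∎

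Outer windows have too many views to list. We therefore encode each of them by a second system, in the manner of proof composition [17].

**Proposition 2.** *Fix a positive integer $K$. For every injective circuit with $s$ wires, $s$ large, there are integers $s\le k\le N$ and an integer matrix $\Phi$ with $N$ columns and description length $s^{O_K(1)}$ such that the following hold.*

*(i) Each accepted input $u$ has an encoding $x(u)\in\{0,1\}^N$ with $k$ ones. Polynomial-size circuits compute $u$ from $x(u)$, and compute $\Phi x(u)$ from the output on $u$.*

*(ii) Every $x\in\ker\Phi$ satisfies $\|x\|_1\le k^2\|x_{T^c}\|_1$ for all $T$ with $|T|\le k^K$.*

*Proof.* A legal outer view, or a restriction of one, is a list of at most $L^7$ field elements, in a format fixed for each window. Read this list as the coefficients of one polynomial, and let $h_\tau$ be its residue modulo $\sigma_\tau$. We take $C_0\ge28$, so that Lemma 3(i) applies with $L^7$ in place of $\Delta$. With (6), it gives
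$$\|\nu\|\le2\max_\tau\|h_\tau\nu\| \tag{11}$$
for measures with at most $2M$ atoms. This is the $l_1$ isometry property of expanders [22].

The *tags* of a legal view $v$ of an outer window $W$ are $h_\tau(v)$ and $h_\tau(\pi v)$, for all $\tau$ and all restrictions $\pi$ from $W$. If $W$ is a single site, we also include the tags $h_\tau(v_0)$ of component $0$. A Boolean circuit of size $Q^{O(1)}$ checks legality and computes all tags.

Let $R$ be a prime between $2^{\sqrt L}$ and $2^{\sqrt L+1}$, and let $b'$ be least with $R^{b'/8}\ge2MR$. A *word* is a polynomial in $\mathbf F_R[t]$ of degree less than $b'$. There are $M^{O(1)}$ words, and at least $4Q^b$. We can therefore fix one encoding of all binary prefixes of tags as words.

Introduce a word variable for each wire of the checking circuit and for each prefix of each tag. There are $Q^{O(1)}$ conditions, each on at most three variables, whose solutions correspond bijectively to the legal views of $W$. Put $r'=\lceil L^{1/3}\rceil$, and index the variables by $D$-element subsets $I$ of $\{1,\ldots,r'\}$, where $D$ depends only on $C_0$. A legal view $v$, with solution $(w_I)$, gives a polynomial
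$$P^v=\sum_Iw_I\prod_{j\in I}Z_j.$$

The *inner system* of $W$ has $U=\mathbf F_R$, dimension $r'$, and symbols $0$, $\partial$ and all $(t-\tau)^{b'}$ with $\tau\in\mathbf F_R$. Its degree bounds are $1$ in $Z$ and $\Delta'=(D+1)b'$ in $t$. These parameters satisfy (7) for the prime $R$. Its constraints are as follows.

- Every value has degree at most $\Delta'$.
- The values at the sites in $\{0,\partial\}^{r'}$, which represent coefficients, are words satisfying the conditions above. They vanish if they index no variable.
- If $z_j\ne\partial$, then $\Theta(z)=\Theta(z^{j\to0})+z_j\Theta(z^{j\to\partial})$, where the superscript indicates replacement of coordinate $j$.

All views of $P^v$ are legal.

A *block* is a pair consisting of an outer window and a window of its inner system. A vector $x$ has one coordinate for each block and each legal view of that inner window, so it assigns a measure to every block. There are between $s$ and $s^{O(C_0)}$ outer windows, and each has $R^{O(r')}\le s$ inner windows. The number $k$ of blocks thus satisfies $s\le k\le s^{C_3}$, where the integer $C_3$ is independent of $K'$. Choose $K'=C_3K$, so that $M\ge k^K$. Each block has at most $R^{8(\Delta'+1)}=M^{O(1)}$ coordinates.

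Define $\Phi x$ to be the list of the following measures.

(a) For each inner restriction, take the image of the source measure minus the target measure.

(b) For each outer restriction $\pi:W\to W'$ and each $\tau$, take the measure at the inner site of $W$ holding $h_\tau(\pi v)$, minus the measure at the inner site of $W'$ holding the $h_\tau$ tag of its own view.

(c) For each outer site with $z_1=0$ and each $\tau$, take the measure at the inner site holding $h_\tau(v_0)$.

An accepted input $u$ gives a certificate, hence a view $v$ of every outer window, and hence a view of $P^v$ in every block. Let $x(u)$ consist of the corresponding point masses. Then (a) and (b) vanish, while (c) is determined by $P_0(0,\cdot)$, which is interpolated from the output. The input $u$ can be read from the views at constant outer sites. This proves (i).

Suppose that (ii) fails for some $x$ and $T$. Scale $x$ so that its largest block has norm 1. Then $\|x\|_1\le k$ and $\|x_{T^c}\|_1<1/k$. Replace $x$ by $x_T$. Every block now has at most $M$ atoms, some block has norm at least $1-1/k$, and every measure in (a)–(c) has norm at most $2/s$. In particular, every inner family is consistent.

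Call a quantity *tiny* if it is at most $R^{-1/2+o(1)}$. The factors $Q^{O(1)}$, $2^{r'}$ and $\ln M$ are all $R^{o(1)}$, and tiny quantities are eventually below the outer tolerance $\eta$.

Apply Lemma 4 to the inner family of $W$. Outside tiny mass, the coefficient values in $\Theta_a$ satisfy all their constraints, and so define a legal view $v_a$ of $W$. Let $\nu_W$ be the image of this part of $\nu^*$ under $a\mapsto v_a$. At any inner site $z$, at most $2^{r'}$ further constraints force $\Theta_a(z)=P^{v_a}(z)$. Hence the measure at $z$ is at tiny distance from the image of $\nu_W$ under $v\mapsto P^v(z)$.

Apply this to the sites holding tags. By (b), $\|h_\tau(\pi\nu_W-\nu_{W'})\|$ is tiny for every $\tau$. By (11), $(\nu_W)$ is a consistent outer family. In the same way, (c) and (11) give the hypothesis of Lemma 5.

Thus every $\|\nu_W\|$ is small. So is the norm at every inner site, and by Lemma 4(iii), so is the norm of every block. Choose $C_0$ so that this last bound, $L^{O(1)}Q^{-1/2}$, is less than $1/2$. This contradicts the existence of a block of norm at least $1-1/k$. ∎

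We can now prove the main result.

**Theorem 4.** *Let $0<p<1$ and $\rho<\rho_1(p)$. There is $c>0$ such that, for every injective circuit with $s$ wires, $s$ large, there is a rational $m\times n$ matrix $A$ with the following properties.*

*(i) $A$ has the $(p,\rho)$ guarantee, $n\ge cm$, $m\ge s$, and description length $s^{O(1)}$.*

*(ii) A circuit of size $s^{O(1)}$ converts the output on any accepted input $u$ into a word $y=Af+e$ with $\|e\|_0\le m^{1-c}$. Another such circuit computes $u$ from $f$ and that output.*

*Proof.* Choose $\alpha\in(p,1)$ with $\rho<\rho_\alpha(p)$, and apply Proposition 2 with $K(1-\alpha)\ge5$. Let $x\in\ker\Phi$ have $\|x\|_1=1$, and let $T$ index its $\min(N,k^K)$ largest entries. The other entries have magnitude at most $k^{-K}$, so
$$\|x\|_\alpha^\alpha\ge k^{K(1-\alpha)}\|x_{T^c}\|_1\ge k^3\ge k^3\max_j|x_j|^\alpha.$$
Thus (4) holds for $V=\ker\Phi$ and $\theta=k^{-2}$.

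Take $G$ and $G'$ from Lemma 2. With probability $1-o(1)$, their entries are polynomially bounded and each column of $G$ has at most $2\theta m$ nonzero entries. Fix an outcome with all these properties, and round the entries to multiples of $m^{-2}$, keeping zeros. Let the columns of $B$ be a rational basis of $\ker\Phi$ of polynomial description length. Then $A=[GB\ \ G']$ satisfies (i).

Given the output on $u$, compute $\Phi x(u)$, and find a rational $x_0$ with $\Phi x_0=\Phi x(u)$ by Gaussian elimination. Put $y=Gx_0$. Since $x_0-x(u)=Bf_1$ for some $f_1$, we have
$$y=A\binom{f_1}{0}+Gx(u).$$
The error $Gx(u)$ has at most $2k\theta m=2m/k$ nonzero entries. As $k\ge s$ and $m\le s^{O(1)}$, this is at most $m^{1-c}$ for small $c$. Finally, $f$ determines $x(u)=x_0-Bf_1$, and hence $u$. ∎

Recall that UP is the class of languages with polynomial-time verifiers that accept at most one witness for each instance.

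**Corollary 1.** *Fix $0<p<1$, and consider rational matrices with the $(p,\rho)$ guarantee.*

*(i) If $\rho>\rho_1(p)$, there is $c>0$ such that every such matrix has decoding circuits that correct $cm$ errors and have size polynomial in the bit lengths of $A$ and $y$.*

*(ii) If $\rho<\rho_1(p)$ and $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, there are $c>0$ and a sequence of such matrices, of rate at least $c$, for which no polynomial-size circuits correct $m^{1-c}$ errors.*

*Proof.* Part (i) is Theorem 2 with $q=1$, with the set $S$ built into the circuit.

For (ii), take a language in UP that is not in P/poly. For each instance length, consider the circuit that reads an instance and a witness, accepts if the witness is valid, and outputs the instance. This circuit is injective. If the matrices of Theorem 4 had polynomial-size decoders, we could compute a candidate witness from any instance and verify it. The language would then be in P/poly. ∎

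Some complexity assumption is unavoidable in (ii). Under the guarantee, the map $(f,e)\mapsto Af+e$ is injective on $\rho m$-sparse errors, so small inverters for all injective circuits would give small decoders for all these codes. Theorem 4 shows that below the Cauchy threshold, the converse holds as well.
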